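# Matrix Completion from Power-Law Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain and Dhillon showed that a non-degenerate rank-$k$ matrix can be recovered exactly from entries sampled according to a sufficiently dense Chung-Lu-Vu graph. Their main theorem says that an infection started at the $k$ rows of highest degree spreads through the whole graph. The published argument treats the rows of highest *expected* degree and omits the passage to *observed* degrees. We give a short, complete proof in which that passage is never needed. It rests on one observation: if a row has more edges than expected, then raising the odds of its edges only makes the observed graph more likely. The proof is uniform in $k$, gives an explicit constant, and improves the failure probability from $n^{-\gamma}$ to $n^{-\gamma k}$.

## 1 Introduction

In low-rank matrix completion, one sees the entries of a rank-$k$ matrix $M\in\mathbb R^{m\times n}$ at a set of positions $\Omega\subseteq[m]\times[n]$ and must determine the rest. The positions form a bipartite *sampling graph* $G_\Omega=(U,V,\Omega)$, with a vertex $u_i\in U$ for each row and a vertex $v_j\in V$ for each column.

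The early recovery guarantees [3, 9] take $\Omega$ to be uniformly random. Meka, Jain and Dhillon [12] pointed out that rating data have very uneven degrees, and studied the Chung-Lu-Vu (CLV) model [4] instead. Their algorithm, ICMC, succeeds whenever a certain infection process covers $G_\Omega$. Their main result [12, Theorem 4.1] is that, in a dense enough CLV graph, this happens with high probability when the process starts from the $k$ vertices of $U$ of highest degree. We call the starting vertices *seeds*.

The obstacle is that the seeds are chosen after the graph is drawn. The route taken in [12] has three parts.

- **P1** Bound the $k$-th largest expected degree from below, and estimate the $k$-th power of that bound.
- **P2** Show that the $k$ vertices of largest expected degree share $k$ neighbors with each other vertex of $U$.
- **P3** Show that vertices of high observed degree have high expected degree, and carry P2 over to them.

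The details of P3 are omitted in [12]. They are routine for fixed $k$ and large $n$. In general, however, a relative error $\varepsilon$ in each of $k$ expected degrees costs a factor $(1-\varepsilon)^k$ in P2. A constant independent of $k$, as the theorem asserts, therefore calls for degree estimates with relative error $O(1/k)$.

We keep the common-neighbor count of P2, which is due to [12], but apply it directly to vertices of high observed degree. This has the following benefits.

- P1 is replaced by one use of convexity. Its numerical estimates and side conditions disappear.
- P3 is replaced by checking the sign of one derivative. We never prove that the degree of any vertex of $U$ is close to its mean, or that the seeds have large expected degree.
- The only concentration fact needed is that a sum of independent $[0,1]$-valued variables rarely falls below half its mean.

## 2 Previous Work and Preliminaries

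The closest work is [12], and we know of no other proof of its main theorem. The infection process is also known as $k$-neighbor bootstrap percolation. It has been analyzed from random initial sets in Erdős-Rényi graphs [8] and in Chung-Lu graphs [1, 6]. Feige, Krivelevich and Reichman [5] study the smallest initial sets that infect an Erdős-Rényi graph. Király, Theran and Tomioka [10] develop a general combinatorial theory of completion from a given sampling graph. We use none of these results.

Our tools are classical. Multiplying odds by a common factor is the exponential tilting of Esscher and Cramér. It is familiar in Hájek's rejective sampling [7], where Bertail and Clémençon [2] use it to prove tail bounds. Applying convexity to a $k$-th moment of the degrees is in the spirit of Kővári, Sós and Turán [11]. What we add is the use of these devices to handle the choice of seeds.

Two standard inequalities are needed, and we include their proofs. All logarithms are natural.

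**Chernoff's bound.** If $Z$ is a sum of independent $[0,1]$-valued random variables and $\mathsf E Z\ge\mu>0$, then

$$\Pr[Z\le\mu/2]\le e^{-\mu/8}. \tag{2.1}$$

Indeed, $e^{-z}\le 1-5z/8$ on $[0,1]$, so $\mathsf E e^{-Z}\le e^{-5\mu/8}$. Now apply Markov's inequality.

**Chebyshev's sum inequality.** If $f_0,\dots,f_k$ are nonnegative nondecreasing functions on $[n]$, then

$$\frac1n\sum_{j}\prod_{l}f_l(j)\ \ge\ \prod_{l}\Big(\frac1n\sum_j f_l(j)\Big). \tag{2.2}$$

For two functions, expand $\sum_{j,j'}(f(j)-f(j'))(g(j)-g(j'))\ge0$. The general case follows by induction, since a product of such functions is again nonnegative and nondecreasing.

### 2.1 The Random Graph Model

A CLV model is specified by positive weights $p_1,\dots,p_m$ and $q_1,\dots,q_n$ with $\sum_i p_i=\sum_j q_j=w$ and $p_iq_j\le w$. The edges $(u_i,v_j)$ are present independently, with probabilities $p_iq_j/w$. The *density* is $p=w/(mn)$.

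The expected degrees of $u_i$ and $v_j$ are $p_i$ and $q_j$. In particular, $q_j\le m$ and $p\le1$.

## 3 Matrix Completion from Complete Cascades

This section recalls the deterministic reduction of [12], with a proof.

**Definition 3.1** *A rank-$k$ matrix $M$ is non-degenerate if it has a factorization $M=XY^T$, with $X\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{n\times k}$, in which every $k\times k$ submatrix of $X$ and of $Y$ is invertible.*

**Definition 3.2** *Infect a set $L_0$ of vertices, and then keep infecting any vertex that has at least $k$ infected neighbors. The set $L_0$ is completely cascading of order $k$ if every vertex is eventually infected.*

The algorithm attaches a vector in $\mathbb R^k$ to each vertex as it becomes infected.

---

$\mathsf{ICMC}$, with seeds $L_0\subseteq U$, $|L_0|=k$:

1. Infect the seeds, and take their vectors $x_i$ to be the standard basis of $\mathbb R^k$.
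2. Alternate between $V$ and $U$ until nothing changes. On the current side, infect each uninfected vertex with at least $k$ infected neighbors. Find its vector ($y_j$ or $x_i$) from the equations $\langle x_i,y_j\rangle=M_{ij}$ on the edges to those neighbors.
3. Return the matrix with entries $\langle x_i,y_j\rangle$.

---

**Theorem 3.1** *If $M$ is non-degenerate of rank $k$ and $L_0$ is completely cascading of order $k$ in $G_\Omega$, then ICMC returns $M$.*

**Proof** Let $W$ be the submatrix of $X$ on the rows $L_0$. Replacing $(X,Y)$ by $(XW^{-1},YW^T)$, we may assume $W=I_k$. Step 1 then assigns the true rows of $X$. By induction, each system in step 2 has rank $k$ and is satisfied by the corresponding true row of $X$ or $Y$, which is therefore its unique solution. Every vertex is reached, so all of $X$ and $Y$ is found. $\square$

## 4 Complete Cascades in Random Graphs

Let $N=\max(m,n)\ge2$. Under the convention $m\le n$ of [12] we have $N=n$, so the next statement contains their Theorem 4.1, with $c(\gamma)=32(\gamma+3)$.

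**Theorem 4.1** *Let $\gamma>0$, let $k\ge1$ be an integer, and put $\lambda=32(\gamma+3)\,k\log N$. Let $G$ be drawn from a CLV model of density $p$ in which every weight is at least $\lambda/p^k$. Then, with probability at least $1-N^{-\gamma k}$, the $k$ vertices of $U$ of highest degree are completely cascading of order $k$, however ties are broken.*

**Proof** Define $d\in(0,n)$ by $(d/n)^k=p^k/4$. Call a vertex of $U$ a *hub* if its degree in $G$ is at least $d$. Consider the following bad events.

- **B1** There are fewer than $k$ hubs.
- **B2** For a given $k$-set $S\subseteq U$ and a given $u\in U\setminus S$: all vertices of $S$ are hubs, but $S\cup\{u\}$ has fewer than $k$ common neighbors.
- **B3** A given $v\in V$ has degree less than $k$.

Suppose none of them occurs. Then the seeds are hubs. They infect their common neighbors, these infect the rest of $U$, and $U$ infects the rest of $V$.

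There are at most $1+N^{k+1}+N\le N^{3k}$ bad events. It thus suffices to show that each has probability at most $e^{-\lambda/32}=N^{-(\gamma+3)k}$. Note that $k\le\lambda/8$. For B3 the bound is immediate from (2.1), since $q_j\ge\lambda$.

*The event B1.* The sum $Z=\sum_i(\deg(u_i)/n)^k$ has independent terms in $[0,1]$, and $\mathsf E Z\ge mp^k$ by convexity. Also $mp^k\ge q_1p^k\ge\lambda$. If there are fewer than $k$ hubs, then
$$Z\le k+mp^k/4\le mp^k/2 .$$
By (2.1), this has probability at most $e^{-\lambda/8}$.

*The event B2.* Write $a_{sj}$ for the probability of the edge $(s,v_j)$. Order $V$ by increasing weight, so that $a_{sj}$ is nondecreasing in $j$ for every $s\in U$.

We first reduce to the case where every $s\in S$ has expected degree at least $d$. If $s$ does not, multiply the odds of its edges by $t$, that is, replace $a_{sj}$ by
$$a_{sj}(t)=\frac{t\,a_{sj}}{1-a_{sj}+t\,a_{sj}} .$$
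These probabilities are still nondecreasing in $j$, and they tend to $1$ as $t\to\infty$. So we can raise $t$ from $1$ until their sum first reaches $d$. The probability of any particular graph $H$ is multiplied by $t^{\deg_H(s)}/\prod_j(1-a_{sj}+t\,a_{sj})$, whose logarithmic derivative is
$$\frac1t\Big(\deg_H(s)-\sum_j a_{sj}(t)\Big).$$
If $s$ is a hub of $H$, this is nonnegative throughout. Hence the probability of B2 does not decrease.

Do this for each such $s\in S$ in turn, and write $a_{sj}$ for the resulting probabilities. The edges are still independent, so the number of common neighbors of $S\cup\{u\}$ is a sum of independent indicators. By (2.2), its mean is
$$\sum_j a_{uj}\prod_{s\in S}a_{sj}\ \ge\ \Big(\sum_j a_{uj}\Big)\Big(\frac dn\Big)^k\ \ge\ \frac{\lambda}{p^k}\cdot\frac{p^k}{4}=\frac\lambda4 .$$
Since $k\le\lambda/8$, (2.1) bounds the probability of B2 by $e^{-\lambda/32}$. $\square$

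Together, Theorems 3.1 and 4.1 give the recovery guarantee of [12, Theorem 4.2].

**Theorem 4.2** *Let $G_\Omega$ be drawn from a model as in Theorem 4.1, and seed ICMC with the $k$ rows that have the most observed entries. With probability at least $1-N^{-\gamma k}$, it recovers every non-degenerate $m\times n$ matrix of rank $k$ exactly.*

**Remark (the dimensions).** Without the convention $m\le n$, one cannot replace $\log N$ by $\log n$. Take $k=1$, $m=4^n$, and all edge probabilities equal to $1/2$. For large $n$ the hypothesis with $\log n$ holds, yet $U$ has an isolated vertex with probability tending to $1$.

**Remark (the rank).** The estimates in part P1 of [12] use $m\ge k^2$ and $w\ge nk^2$. These are harmless for fixed $k$, the case emphasized there, but they do not follow from the hypothesis in general. Both fail for large $m=n$, with $k=\lfloor n^{2/3}\rfloor$ and all edge probabilities equal to $1-1/k$. The proof above covers this range with no separate argument.

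**Remark (the model).** The product form of the edge probabilities was used only to order $V$. Theorems 4.1 and 4.2 therefore hold, with the same proofs, whenever the edges are independent and their probabilities are positive and nondecreasing along every row for one common ordering of the columns. The weights are then read as the expected degrees. This includes edge probabilities $\min(1,\alpha_i\beta_j)$, $\alpha_i\beta_j/(1+\alpha_i\beta_j)$ and $1-e^{-\alpha_i\beta_j}$, for any positive $\alpha_i,\beta_j$.
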